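\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bbF}{\mathbb F}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcD}{\mathcal D}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcJ}{\mathcal J}
\newcommand{\mcL}{\mathcal L}
\newcommand{\mcM}{\mathcal M}
\newcommand{\mcN}{\mathcal N}
\newcommand{\mcT}{\mathcal T}
\newcommand{\mcU}{\mathcal U}
\newcommand{\mcY}{\mathcal Y}
\newcommand{\mcZ}{\mathcal Z}
\newcommand{\ett}{\mathbf 1}
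\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\up}[1]{\lceil #1\rceil}

\begin{document}

\title{Zero-sum Games of Impulse Versus Continuous Control:\\ A Sharp Condition on Drivers with Quadratic Term $g(y)|z|^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the stochastic differential game of impulse versus continuous control whose payoff solves a backward stochastic differential equation, and we allow the driver to contain a term $g(y)|z|^2$ with $g$ continuous. The terminal reward and the intervention cost are bounded and Lipschitz in the state, the cost is bounded away from zero, and the forward coefficients may grow linearly. Each impulse control has a bounded number of interventions, and strategies are non-anticipative at deterministic times. We prove that all such games have a value if and only if
\[
-2g(y)\int_y^c\exp\Big(2\int_y^r g(s)\,ds\Big)dr\leq 1\qquad\text{for all }y<c.
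\]
Under this condition the truncated values converge geometrically, and the value is the only bounded continuous viscosity solution of the associated quasi-variational inequality.

The condition fails for every integrable $g$ that takes a negative value, however small and smooth it is. Whenever it fails we construct a game without a value, a game whose truncated values stay below both the upper and the lower value, a discontinuous value function, and a quasi-variational inequality with two bounded continuous solutions.
\end{abstract}

\section{Introduction}

Fleming and Souganidis~\cite{FS} showed that the upper and lower values of a zero-sum stochastic differential game, defined through the strategies of Elliott and Kalton~\cite{EK}, are viscosity solutions of Isaacs equations. Buckdahn and Li~\cite{BL} extended this to payoffs given by backward stochastic differential equations (BSDEs). Games in which both players use impulses were studied by Cosso~\cite{Cosso} and, with BSDE payoffs, by L.~Zhang~\cite{LZ}.

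For games of impulse versus continuous control, Bayraktar, Cosso and Pham~\cite{BCP} treated switching controls. Azimzadeh~\cite{Az} obtained a value when the impulse player fixes a bound on the number of interventions in advance. Perninge~\cite{P} removed this precommitment and allowed BSDE payoffs with Lipschitz drivers, state-dependent costs and unbounded coefficients. He proved that the values of the games with at most $k$ interventions converge at rate $k^{-1/2}$, that the limits are continuous, that the associated quasi-variational inequality has a unique solution, and hence that the game has a value. Related representations for non-local drivers and for two obstacles were later given in~\cite{P2,P3}.

In the present work we ask how far the Lipschitz condition on the driver in~\cite{P} can be relaxed. An impulse control $u=(\tau_j,\beta_j)_{1\leq j\leq N}$ and a continuous control $\alpha$ determine a state process $X=X^{t,x;u,\alpha}$. It starts from $x$ at time $t$, satisfies
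\begin{align}\label{eq:sde}
dX_s=a(s,X_s,\alpha_s)ds+\sigma(s,X_s,\alpha_s)dW_s
\end{align}
between interventions, and is moved to $\Gamma(\tau_j,X^{j-1}_{\tau_j},\beta_j)$ by the $j$th intervention. Here $X^j$ denotes the state when only the first $j$ interventions are made. The payoff is $J(t,x;u,\alpha):=Y_t$, where
\begin{align}\label{eq:bsde}
Y_s=\psi(X_T)+\int_s^Tf(r,X_r,Y_r,Z_r,\alpha_r)dr-\int_s^TZ_rdW_r-\sum_{j=1}^N\ett_{[\tau_j\geq s]}\ell(\tau_j,X^{j-1}_{\tau_j},\beta_j).
\end{align}
With $\mcA^S_t$ and $\mcU^S_t$ the sets of non-anticipative strategies, the lower and upper values are
\begin{align*}
V_-(t,x):=\inf_{\alpha^S\in\mcA^S_t}\sup_{u\in\mcU_t}J(t,x;u,\alpha^S(u)),\qquad V_+(t,x):=\sup_{u^S\in\mcU^S_t}\inf_{\alpha\in\mcA_t}J(t,x;u^S(\alpha),\alpha).
\end{align*}
We write $V^k_\pm$ for the truncated values, in which at most $k$ interventions are allowed. The corresponding Hamilton-Jacobi-Bellman-Isaacs quasi-variational inequality (HJBI-QVI) is
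\begin{align}\label{eq:qvi}
\min\Big\{v-\mcM v,\,-v_t-\inf_{\alpha\in A}\big(\mcL^\alpha v+f(t,x,v,\sigma^\top Dv,\alpha)\big)\Big\}=0,\qquad v(T,\cdot)=\psi,
\end{align}
where $\mcM v(t,x):=\sup_{b\in U}\{v(t,\Gamma(t,x,b))-\ell(t,x,b)\}$ and $\mcL^\alpha v:=a\cdot Dv+\frac12\mathrm{Tr}[\sigma\sigma^\top D^2v]$.

We let $f$ contain a term $g(y)|z|^2$. This is the term that represents risk attitude in the stochastic differential utility of Duffie and Epstein~\cite{DE}. Without impulses it is harmless, since it disappears when $Y$ is replaced by $\phi(Y)$ with
\begin{align*}
\phi(y):=\int_0^y\exp\Big(2\int_0^rg(s)\,ds\Big)dr;
\end{align*}
see \cite{DE,BEO}, and \cite{Kob} for general quadratic drivers. It is also harmless in each truncated game (Theorem~\ref{thm:k}). For the full game we show that the deciding condition is
\begin{align}\tag{C}\label{C}
-2g(y)\int_y^c\exp\Big(2\int_y^r g(s)\,ds\Big)dr\leq 1\qquad\text{for all }y<c.
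\end{align}
Our setting is that of Assumption~\ref{ass}. In contrast to~\cite{P}, we take $\psi$ and $\ell$ bounded and globally Lipschitz in $x$, and each control has a bounded number of interventions, with a bound that may depend on the control.

If \eqref{C} holds, then the game has a value, the truncated values converge to it geometrically, and it is the unique bounded continuous viscosity solution of \eqref{eq:qvi} (Theorems~\ref{thm:value} and~\ref{thm:unique}). If \eqref{C} fails, then each of the following occurs for suitable data with $f=g(y)|z|^2$, a cost $\ell\geq\delta>0$ and linear, non-expansive impulse maps (Theorems~\ref{thm:games} and~\ref{thm:two}):
\begin{itemize}
\item $V_-<V_+$ at some point;
\item $\sup_kV^k_\pm<V_-\wedge V_+$ at some point, so that precommitment as in~\cite{Az} causes a strict loss;
\item the value function is discontinuous, even without an opponent;
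\item \eqref{eq:qvi} has two bounded continuous viscosity solutions.
\end{itemize}
Thus all four conclusions of~\cite{P} can be lost when $g$ is an arbitrarily small smooth function with compact support. The same examples show that, even when $f\equiv0$, the intervention cost cannot in general be allowed to depend on $Y$ (Remark~\ref{rem:ycost}). All the examples have coefficients of linear growth, and we make no necessity claim for bounded coefficients. The first one also uses that non-anticipativity is imposed at deterministic times, as it is in~\cite{FS,P}.

The mechanism is as follows. In the variable $\phi(Y)$, paying a cost is a nonlinear map whose slope $\Lambda$ may exceed one. Suppose that a fair bet is lost with probability $p$, after which the player can pay to bet again. A small bonus collected after $j$ losses is then worth about $(p\Lambda)^j$ times its size. Condition \eqref{C} excludes $p\Lambda>1$. When it fails, linear growth of the coefficients lets us fit enough bets into a finite horizon to turn any positive bonus into a gain of fixed size.

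Intervention operators that are nonlinear in the unknown appear in~\cite{KMPZ} and in the work of Hamad\`ene and Zhang~\cite{HZ}, whose uniqueness theorem assumes that they are non-expansive. In our setting non-expansiveness means $g\geq0$, which is strictly stronger than \eqref{C}. Constant $g$ corresponds to risk-sensitive impulse control, see~\cite{HK}. Our sufficiency proof combines the truncation approach of~\cite{P} with a sub-homogeneity argument in the spirit of Hanouzet and Joly~\cite{HJ}. Our examples are modelled on the explosion of branching diffusions with unbounded branching rates~\cite{IM}.

Section~\ref{sec:prel} contains the assumptions and the change of variables. Section~\ref{sec:k} treats the truncated games for arbitrary $g$. We prove that \eqref{C} is sufficient in Section~\ref{sec:suff} and that it is necessary in Section~\ref{sec:nec}.

\section{Preliminaries\label{sec:prel}}

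Let $W$ be a $d$-dimensional Brownian motion, let $A$ and $U$ be compact subsets of Euclidean spaces, and let $g:\R\to\R$ be continuous. We use the following notation.
\begin{itemize}
\item For an initial time $t$, $\bbF^t=(\mcF_s)_{s\in[t,T]}$ is the augmented filtration generated by $W_\cdot-W_t$. In particular, payoffs are real numbers.
\item $\mcA_t$ is the set of $\bbF^t$-progressively measurable $A$-valued processes.
\item $\mcU^k_t$ is the set of all $u=(\tau_j,\beta_j)_{1\leq j\leq N}$ with $N\leq k$ and $t\leq\tau_1\leq\dots\leq\tau_N\leq T$. We put $\tau_0:=t$, $\tau_j:=\infty$ for $j>N$ and $\bar\tau_j:=\tau_j\wedge T$. Each $\tau_j$ is an $\bbF^t$-stopping time, and $\beta_j$ is $U$-valued and $\mcF_{\tau_j}$-measurable. We set $\mcU_t:=\bigcup_k\mcU^k_t$.
\item $[u]_j$ consists of the first $j\wedge N$ interventions of $u$, and $u_s$ consists of those made in $[t,s]$.
\item $I$ is the open interval $\phi(\R)$, $\Psi:=\phi\circ\psi$, and $\Phi_l(w):=\phi(\phi^{-1}(w)-l)$ for $w\in I$ and $l>0$. The map $\Phi_l$ is increasing and $\Phi_l(w)<w$.
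\end{itemize}
We restrict $\mcU_t$ to bounded $N$ because \eqref{eq:bsde} may otherwise have several bounded solutions, see Remark~\ref{rem:bsde}.

\begin{defn}\label{def:strat}
The set $\mcU^S_t$ consists of the maps $u^S:\mcA_t\to\mcU_t$ such that, for each $s\in[t,T]$, $\alpha=\tilde\alpha$ a.e.\ on $[t,s]\times\Omega$ implies $(u^S(\alpha))_s=(u^S(\tilde\alpha))_s$ a.s. The set $\mcA^S_t$ consists of the maps $\alpha^S:\mcU_t\to\mcA_t$ such that $u_s=\tilde u_s$ a.s.\ implies $\alpha^S(u)=\alpha^S(\tilde u)$ a.e.\ on $[t,s]\times\Omega$.
\end{defn}

By \emph{data} we mean a horizon, dimensions, control sets and coefficients that satisfy the following.

\begin{ass}\label{ass}
There are constants $C_0,\delta>0$ and $\varsigma\in(0,1/2]$ such that:
\begin{enumerate}[i)]
\item We have $|f(t,x,y,0,\alpha)|\leq C_0(1+|y|)$ and
\begin{align*}
f(t,x,y,z,\alpha)=g(y)|z|^2+\frac{F(t,x,\phi(y),\phi'(y)z,\alpha)}{\phi'(y)}.
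\end{align*}
Here $F$ is continuous and, for each compact $K\subset I$, Lipschitz in $(x,w,z)\in\R^n\times K\times\R^d$, uniformly in $(t,\alpha)$.
\item The coefficients $a$ and $\sigma$ are continuous, and Lipschitz in $x$ uniformly in $(t,\alpha)$.
\item The functions $\ell$ and $\Gamma$ are continuous, $\delta\leq\ell\leq C_0$, $|\Gamma(t,x,b)|\leq C_0\vee|x|$, and
\begin{align*}
|\ell(t,x,b)-\ell(t',x',b)|+|\Gamma(t,x,b)-\Gamma(t',x',b)|\leq C_0\big(|x-x'|+(1+|x|)|t-t'|^\varsigma\big).
\end{align*}
\item The reward $\psi$ is Lipschitz, $|\psi|\leq C_0$, and $\psi(x)>\psi(\Gamma(T,x,b))-\ell(T,x,b)$ for all $(x,b)$.
\end{enumerate}
\end{ass}

Part i) covers every driver $f_0(t,x,y,\alpha)+g(y)|z|^2$ with $f_0$ continuous, uniformly Lipschitz in $(x,y)$ and bounded at $y=0$. When $g\equiv0$ it covers all continuous Lipschitz drivers that are bounded at $(y,z)=(0,0)$.

\begin{rem}\label{rem:C}
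Since $\phi''=2g\phi'$, condition \eqref{C} reads $\phi''(y)(\phi(c)-\phi(y))+\phi'(y)^2\geq0$ for $y<c$. Equivalently, $\log(\phi(c)-\phi(\cdot))$ is concave on $(-\infty,c)$ for each $c$. The condition holds if $g\geq0$ and if $g$ is non-increasing. It fails if $g$ is integrable and somewhere negative. It also fails if $g\leq0$ is non-decreasing and not constant, that is, if $\phi$ is a concave utility with decreasing absolute risk aversion.
\end{rem}

\subsection{Viscosity solutions}
Viscosity sub- and supersolutions of \eqref{eq:qvi} are understood as in~\cite{CIL}, with test functions in $C^{1,2}((0,T)\times\R^n)$. They are always taken to be bounded and continuous on $[0,T]\times\R^n$. Since $\phi$ is an increasing $C^2$ diffeomorphism, $v$ is a subsolution (supersolution) of \eqref{eq:qvi} if and only if $w=\phi(v)$ is a subsolution (supersolution) of
\begin{align}\label{eq:nqvi}
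\min\{w-\mcN w,\,-w_t-H[w]\}=0,\qquad w(T,\cdot)=\Psi.
\end{align}
Here
\begin{align*}
H[w]:=\inf_{\alpha\in A}\big(\mcL^\alpha w+F(t,x,w,\sigma^\top Dw,\alpha)\big),\qquad \mcN_t\varphi(x):=\max_{b\in U}\Phi_{\ell(t,x,b)}\big(\varphi(\Gamma(t,x,b))\big),
\end{align*}
and $\mcN w(t,\cdot):=\mcN_t[w(t,\cdot)]$.

\subsection{Backward semigroups}
Let $\eta\leq\eta'\leq T$ be stopping times and let $X$ solve \eqref{eq:sde} on $[\eta,\eta']$, without impulses. We set $G_{\eta,\eta'}[\xi]:=\mcY_\eta$, where
\begin{align}\label{eq:G}
\mcY_s=\xi+\int_s^{\eta'}F(r,X_r,\mcY_r,\mcZ_r,\alpha_r)dr-\int_s^{\eta'}\mcZ_rdW_r.
\end{align}
For a compact interval $K\subset I$, let $F_K$ be the globally Lipschitz driver obtained by projecting the argument $w$ onto $K$.

Put $M(s):=(1+C_0)e^{C_0(T-s)}-1$, $\overline w:=\phi(M)$ and $\underline w:=\phi(-M)$. Assumption~\ref{ass}.i gives $-\overline w'\geq F(s,x,\overline w,0,\alpha)$ and $-\underline w'\leq F(s,x,\underline w,0,\alpha)$, and the same is true if $1+C_0$ is replaced by a larger constant. We apply the comparison theorem to $F_K$ with $K$ large. It shows that if $\xi$ takes values in a compact subset of $I$, then \eqref{eq:G} has exactly one solution that stays in a compact subset of $I$, and
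\begin{align}\label{eq:barrier}
\xi\leq\overline w(\eta')\ \Rightarrow\ G_{\eta,\eta'}[\xi]\leq\overline w(\eta),\qquad \xi\geq\underline w(\eta')\ \Rightarrow\ G_{\eta,\eta'}[\xi]\geq\underline w(\eta).
\end{align}

By It\^o's formula, \eqref{eq:bsde} therefore has a unique bounded solution for each $(u,\alpha)\in\mcU_t\times\mcA_t$. It is given by the finite backward recursion
\begin{align}\label{eq:rec}
\mcY^j_s=G^j_{s,\bar\tau_{j+1}}\Big[\ett_{[j<N]}\Phi_{\ell_{j+1}}(\mcY^{j+1}_{\tau_{j+1}})+\ett_{[j=N]}\Psi(X^j_T)\Big],\qquad s\in[\tau_j,\bar\tau_{j+1}],
\end{align}
on $\{j\leq N\}$. Here $G^j$ is computed along $X^j$ and $\ell_{j+1}:=\ell(\tau_{j+1},X^j_{\tau_{j+1}},\beta_{j+1})$. We call $\mcJ:=\phi(J)=\mcY^0_t$ the \emph{normalized payoff}.

We always have $\mcY^j\leq\overline w$. For $u\in\mcU^k_t$ all $\mcY^j$ stay in a compact interval $K\subset I$ that depends only on $k$ and the data. As long as $k$ is fixed we may thus replace $F$ by $F_K$.

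For deterministic $s\leq s'$ we define
\begin{align*}
S_{s,s'}\varphi(x):=\inf_{\alpha\in\mcA_s}G_{s,s'}[\varphi(X^{s,x;\emptyset,\alpha}_{s'})].
\end{align*}
The next lemma collects standard facts about controlled Lipschitz BSDEs without impulses.

\begin{lem}\label{lem:std}
Let the driver be $F_K$ and let $\varphi$ be bounded and Lipschitz.
\begin{enumerate}[a)]
\item $G$ is monotone and has the semigroup property, and $|G_{\eta,\eta'}[\xi]-G_{\eta,\eta'}[\xi']|\leq C\E[|\xi-\xi'|^2|\mcF_\eta]^{1/2}$. Moreover, $G_{s,s'}[\xi+c]\leq G_{s,s'}[\xi]+ce^{C(s'-s)}$ for constants $c\geq0$.
\item We have $1+\Lip(S_{s,s'}\varphi)^2\leq e^{C(s'-s)}(1+\Lip(\varphi)^2)$. The same bound holds for each of the functions under the infimum.
\item If $t\leq s$ and $\alpha\in\mcA_t$, then $G_{s,s'}[\varphi(X_{s'})]\geq S_{s,s'}\varphi(X_s)$.
\item If $\varphi(t,x)$ is smooth and bounded with bounded derivatives, then, locally uniformly in $(s,x,c)$,
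\begin{align*}
S_{s,s+h}[\varphi(s+h,\cdot)+c](x)=\varphi(s,x)+c+h\big(\varphi_t+H[\varphi+c]\big)(s,x)+o(h).
\end{align*}
\end{enumerate}
\end{lem}

Parts a) and b) are the comparison theorem and the usual $L^2$ estimates~\cite{EPQ}. Part c) follows by conditioning on $\mcF_s$. Part d) is the short-time expansion used in~\cite{BL} and in \cite[Section 5]{P}.

\section{Games with a limited number of impulses\label{sec:k}}

In this section $g$ is arbitrary and $k$ is fixed. Constants denoted by $C$ may depend on $k$. The results of~\cite{P} do not apply directly, because the costs in \eqref{eq:rec} are not additive, so we use a time grid.

Let $\pi=\{t_1<\dots<t_m=T\}\subset(0,T]$, and let $|\pi|$ be the mesh of the resulting partition of $[0,T]$. Let $\up s$ be the first point of $\pi$ that is not smaller than $s$. We define
\begin{align}\label{eq:scheme}
w^j_m:=\Psi,\qquad w^j_i:=\max\big\{S_{t_i,t_{i+1}}w^j_{i+1},\ \mcN_{t_i}w^{j-1}_i\big\},
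\end{align}
omitting the second term when $j=0$. We put $w^{j,\pi}(s,x):=w^j_i(x)$ when $\up s=t_i$.

By \eqref{eq:barrier}, $\underline w(t_i)\leq w^j_i\leq\overline w(t_i)$. By Assumption~\ref{ass}.iv, the inequality $w^j_i\geq\mcN_{t_i}w^{j-1}_i$ also holds for $i=m$. Since $\Lip(\mcN_{t_i}w^{j-1}_i)\leq C(1+\Lip(w^{j-1}_i))$, Lemma~\ref{lem:std}.b and induction on $j$ give
\begin{align}\label{eq:lip}
\Lip(w^j_i)\leq C\qquad\text{for all }j\leq k,\ i\text{ and }\pi.
\end{align}
We write $e(x):=(1+|x|)|\pi|^\varsigma$. Suppose that $X$ has no impulses after a stopping time $\eta\leq T$. Then \eqref{eq:lip}, the bound $\E[|X_{\up\eta}-X_\eta|^2|\mcF_\eta]\leq C(1+|X_\eta|^2)|\pi|$ and BSDE stability give
\begin{align}\label{eq:short}
\big|G_{\eta,\up\eta}[w^{j,\pi}(\up\eta,X_{\up\eta})]-w^{j,\pi}(\eta,X_\eta)\big|\leq Ce(X_\eta),\qquad j\leq k.
\end{align}

\begin{lem}\label{lem:lower}
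We have $\phi(V^k_\pm(t,x))\geq w^{k,\pi}(t,x)-Ce(x)$.
\end{lem}

\begin{proof}
We define a strategy $u^\pi$ that acts only at grid points in $[t,T)$. Suppose that the state at $t_i$ is $x'$ and that $j$ interventions remain. If $w^j_i(x')>S_{t_i,t_{i+1}}w^j_{i+1}(x')$, the strategy applies a Borel maximizer in $\mcN_{t_i}w^{j-1}_i(x')$ and repeats the test with $j-1$. Otherwise it waits until $t_{i+1}$.

By Lemma~\ref{lem:std}.c and induction (backward in $i$ and forward in $j$), the normalized payoff from this situation is at least $w^j_i(x')$, whatever $\alpha$ is. Together with \eqref{eq:short} this gives $\mcJ(t,x;u^\pi(\alpha),\alpha)\geq w^{k,\pi}(t,x)-Ce(x)$ for all $\alpha$, which proves the bound for $V^k_+$.

Given $\alpha^S$, iterate the map $u\mapsto u^\pi(\alpha^S(u))$ starting from $u=\emptyset$. If two controls agree strictly before $t_i$, the responses of $\alpha^S$ agree a.e.\ on $[t,t_i]$. Their images under the map then agree strictly before $t_{i+1}$. After finitely many steps we reach a control with $u=u^\pi(\alpha^S(u))$, and the bound for $V^k_-$ follows.
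\end{proof}

\begin{lem}\label{lem:upper}
For each $(t,x)$ there is an $\alpha^\pi\in\mcA^S_t$ with the following properties.
\begin{enumerate}[a)]
\item For $u,\tilde u\in\mcU_t$, the controls $\alpha^\pi(u)$ and $\alpha^\pi(\tilde u)$ agree a.s.\ strictly before the first (random) time at which $u$ and $\tilde u$ differ.
\item For each $u^S\in\mcU^S_t$ there is an $\alpha\in\mcA_t$ with $\alpha=\alpha^\pi(u^S(\alpha))$.
\item For all $u\in\mcU^k_t$ we have $\mcJ(t,x;u,\alpha^\pi(u))\leq w^{k,\pi}(t,x)+Ce(x)$.
\end{enumerate}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:std}.b, for each $i$ and $j\leq k$ there is a countable Borel partition of $\R^n$ on each cell of which a single control in $\mcA_{t_i}$ is $|\pi|/m$-optimal for $S_{t_i,t_{i+1}}w^j_{i+1}$. The strategy $\alpha^\pi$ uses a fixed action on $[t,\up t)$. On $[t_i,t_{i+1})$ it uses the control attached to the cell that contains the state after all interventions at $t_i$. The index is $j=(k-l)^+$, where $l$ is the number of interventions in $u_{t_i}$.

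By pathwise uniqueness, $\alpha^\pi(u)=\alpha^\pi(\tilde u)$ on $[t,t_{i+1})$ a.s.\ on the event $\{u_{t_i}=\tilde u_{t_i}\}$. This gives $\alpha^\pi\in\mcA^S_t$ and a). It also shows that each iteration of $\alpha\mapsto\alpha^\pi(u^S(\alpha))$ fixes the control on one more grid interval, which gives b).

For c) we show, by backward induction on $l$, that
\begin{align}\label{eq:ind}
\mcY^l_{\tau_l}\leq w^{k-l,\pi}(\tau_l,X^l_{\tau_l})+Ce(X^l_{\tau_l})\qquad\text{on }\{l\leq N\}.
\end{align}
By a), we may compute $X^l$ and $G^l$ with the control $\alpha^\pi([u]_l)$ without changing $\mcY^l$. Put $R_s:=w^{k-l,\pi}(s,X^l_s)$ and $\eta:=\bar\tau_{l+1}$.

On $\{l=N\}$ we have $\mcY^l_\eta=R_\eta$. On $\{l<N\}$ we insert \eqref{eq:ind} for $l+1$ into the increasing, locally Lipschitz map $\Phi_{\ell_{l+1}}$, and then replace $\eta$ by $\up\eta$ in $\ell$ and $\Gamma$. By \eqref{eq:lip} and Assumption~\ref{ass}.iii this gives
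\begin{align*}
\mcY^l_\eta\leq\mcN w^{k-l-1,\pi}(\up\eta,X^l_\eta)+Ce(X^l_\eta)\leq R_\eta+Ce(X^l_\eta).
\end{align*}

The choice of $\alpha^\pi$ gives $G^l_{t_i,t_{i+1}}[R_{t_{i+1}}]\leq R_{t_i}+|\pi|/m$ on $\{\tau_l\leq t_i\}$. Backward induction over the grid and Lemma~\ref{lem:std}.a then yield
\begin{align*}
G^l_{\up{\tau_l},\up\eta}[R_{\up\eta}]\leq R_{\up{\tau_l}}+C|\pi|.
\end{align*}
Write $\lesssim$ for an inequality that holds up to an error $Ce(X^l_{\tau_l})$. We have $\E[e(X^l_\eta)^2|\mcF_{\tau_l}]\leq Ce(X^l_{\tau_l})^2$. Hence the last two displays, \eqref{eq:short} and Lemma~\ref{lem:std}.a give
\begin{align*}
\mcY^l_{\tau_l}\lesssim G^l_{\tau_l,\eta}[R_\eta]\lesssim G^l_{\tau_l,\up\eta}[R_{\up\eta}]\lesssim G^l_{\tau_l,\up{\tau_l}}[R_{\up{\tau_l}}]\lesssim R_{\tau_l}.
\end{align*}
This is \eqref{eq:ind}, and the case $l=0$ is c).
\end{proof}

\begin{thm}\label{thm:k}
For every continuous $g$, all data and every $k$, we have $V^k_-=V^k_+=:V^k$, and $V^k$ is bounded and continuous. For $k\geq1$ the function $w^k:=\phi(V^k)$ is a viscosity solution of
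\begin{align}\label{eq:obst}
\min\{w^k-\mcN w^{k-1},\,-w^k_t-H[w^k]\}=0,\qquad w^k(T,\cdot)=\Psi.
\end{align}
\end{thm}

\begin{proof}
Lemma~\ref{lem:upper}.c bounds $V^k_-$ from above, and together with Lemma~\ref{lem:upper}.b it bounds $V^k_+$. With Lemma~\ref{lem:lower} we get $|\phi(V^k_\pm)-w^{k,\pi}|\leq Ce$ for every grid. Hence $V^k_-=V^k_+$, and $w^{k,\pi}\to w^k$ locally uniformly as $|\pi|\to0$.

By \eqref{eq:lip}, $w^k$ is Lipschitz in $x$. For $t<t'$, choose a grid with $\up t=t'$ and $|\pi|\leq2(t'-t)$. Then $|w^k(t,x)-w^k(t',x)|\leq C(1+|x|)(t'-t)^\varsigma$.

Passing to the limit in \eqref{eq:scheme} gives $w^k\geq\mcN w^{k-1}$. Moreover, $w^k_i\geq S_{t_i,t_{i+1}}w^k_{i+1}$ everywhere. For fine grids equality holds near any point at which $w^k>\mcN w^{k-1}$. The operator $S$ is monotone, and it is consistent by Lemma~\ref{lem:std}.d. The argument of Barles and Souganidis~\cite{BS} therefore gives $-w^k_t-H[w^k]\geq0$ everywhere and $-w^k_t-H[w^k]\leq0$ on $\{w^k>\mcN w^{k-1}\}$, in the viscosity sense.
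\end{proof}

\section{Sufficiency of the condition\label{sec:suff}}

Throughout this section we assume \eqref{C}. It is used only in the following lemma, which says that paying a cost contracts errors when these are measured with a suitable weight.

\begin{lem}\label{lem:theta}
Let $K\subset I$ be a compact interval. There are $c_1>\max K$, $q,\theta\in(0,1)$ and $C_1,L>0$ such that the functions
\begin{align*}
\Theta_j(t,w):=w-C_1\theta^je^{L(T-t)}(c_1-w)^q,\qquad w<c_1,\ j\geq0,
\end{align*}
which are increasing in $w$, satisfy the following for all $t\in[0,T]$ and $w,w'\in K$.
\begin{enumerate}[a)]
\item $\Theta_0(t,w)\leq\min K$.
\item If $w'\geq\Theta_j(t,w)$ and $l\in[\delta,C_0]$, then $\Phi_l(w')\geq\Theta_{j+1}(t,\Phi_l(w))$.
\item For $\Theta=\Theta_j(t,w)$ and all $(x,z,\alpha)$,
\begin{align*}
\partial_t\Theta+\tfrac12\partial^2_w\Theta\,|z|^2+F_K(t,x,\Theta,\partial_w\Theta\,z,\alpha)\geq\partial_w\Theta\,F_K(t,x,w,z,\alpha).
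\end{align*}
\end{enumerate}
\end{lem}

\begin{proof}
Take $c_1<c_2$ in $I$ with $c_1>\max K$, and put
\begin{align*}
\varrho_i(w,l):=\frac{c_i-\Phi_l(w)}{c_i-w}=1+\frac{w-\Phi_l(w)}{c_i-w},\qquad i=1,2.
\end{align*}
We have $\varrho_2<\varrho_1$ on the compact set $K\times[\delta,C_0]$. Hence there are $q,\theta\in(0,1)$ with $\varrho_2\leq\theta\varrho_1^q$ on this set. Write $h(w):=(c_1-w)^q$ and $\epsilon:=C_1\theta^je^{L(T-t)}$. Part a) holds once $C_1$ is large.

Part b) is clear when $w'\geq w$, so let $w'<w$. By Remark~\ref{rem:C} the function $\log(c_2-\phi(\cdot))$ is concave, so $\varrho_2$ is non-decreasing in $w$. Thus $c_2-\Phi_l(w')\leq(c_2-w')\varrho_2(w,l)$. Subtracting $c_2-\Phi_l(w)=(c_2-w)\varrho_2(w,l)$ gives
\begin{align*}
\Phi_l(w)-\Phi_l(w')\leq(w-w')\varrho_2(w,l)\leq\epsilon h(w)\,\theta\varrho_1(w,l)^q=\theta\epsilon h(\Phi_l(w)),
\end{align*}
which is b).

On $K$ we have $h\geq c$ and $-h''\geq c$ for some $c>0$. Since $F_K$ is Lipschitz and $|F_K|\leq C(1+|z|)$, the left side of c) minus the right side is at least
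\begin{align*}
\epsilon\big(cL+\tfrac c2|z|^2-C(1+|z|)\big),
\end{align*}
with $C$ independent of $\epsilon$ and $L$. This is non-negative for large $L$.
\end{proof}

\subsection{Existence of a value}
We apply Lemma~\ref{lem:theta} with $K=[\underline w(0),\overline w(0)]$. The next lemma shows that any impulse control can be abandoned after at most $k$ interventions, at an exponentially small loss.

\begin{lem}\label{lem:trunc}
There is a constant $C_2$, depending only on $g$ and the data, with the following property. For all $k\geq0$, $u\in\mcU_t$ and $\alpha\in\mcA_t$ there is a random integer $\nu\leq N\wedge k$ such that $[u]_\nu\in\mcU^k_t$ and
\begin{align*}
\mcJ(t,x;[u]_\nu,\alpha')\geq\mcJ(t,x;u,\alpha)-C_2\theta^k
\end{align*}
for every $\alpha'\in\mcA_t$ that agrees with $\alpha$ on $[t,\bar\tau_{\nu+1})$.
\end{lem}

\begin{proof}
Define $\bar\mcY^j$ by the recursion \eqref{eq:rec} for $(u,\alpha)$, but with the terminal value $\Phi_{\ell_{j+1}}(\bar\mcY^{j+1}_{\tau_{j+1}})\vee\underline w(\tau_{j+1})$ on $\{j<N\}$. By comparison and \eqref{eq:barrier}, $\bar\mcY^j\geq\mcY^j$ and $\underline w\leq\bar\mcY^j\leq\overline w$. Let $\nu$ be the first $j$ such that
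\begin{align*}
j=N\qquad\text{or}\qquad\Theta_{k-j}(\tau_{j+1},\bar\mcY^j_{\tau_{j+1}})\leq\underline w(\tau_{j+1}).
\end{align*}
Lemma~\ref{lem:theta}.a gives $\nu\leq k$. Since $\{\nu>j\}\in\mcF_{\tau_{j+1}}$, we have $[u]_\nu\in\mcU^k_t$.

Let $\tilde\mcY^j$ solve \eqref{eq:rec} for $([u]_\nu,\alpha')$. We claim that, on $\{j\leq\nu\}$,
\begin{align}\label{eq:claim}
\tilde\mcY^j_s\geq\underline w(s)\vee\Theta_{k-j}(s,\bar\mcY^j_s),\qquad s\in[\tau_j,\bar\tau_{j+1}].
\end{align}
We argue by backward induction on $j$ and first check the right endpoint.
\begin{itemize}
\item If $j=\nu=N$, both $\tilde\mcY^j_T$ and $\bar\mcY^j_T$ equal $\Psi(X^j_T)\geq\underline w(T)$.
\item If $j=\nu<N$, the truncated control pays no further costs. Then $\tilde\mcY^j_{\tau_{j+1}}\geq\underline w(\tau_{j+1})$ by \eqref{eq:barrier}, which suffices by the definition of $\nu$.
\item If $j<\nu$, then $\bar\mcY^j_{\tau_{j+1}}>\Theta_{k-j}(\tau_{j+1},\bar\mcY^j_{\tau_{j+1}})>\underline w(\tau_{j+1})$. Hence $\bar\mcY^j_{\tau_{j+1}}=\Phi_{\ell_{j+1}}(\bar\mcY^{j+1}_{\tau_{j+1}})$. The induction hypothesis gives $\tilde\mcY^{j+1}_{\tau_{j+1}}\in K$, and Lemma~\ref{lem:theta}.b gives the required inequality.
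\end{itemize}

By \eqref{eq:barrier} we now have $\underline w\leq\tilde\mcY^j\leq\overline w$ on the whole interval. There $\tilde\mcY^j$ and $\bar\mcY^j$ solve BSDEs with the same driver $F_K$, along the same state and control. By It\^o's formula and Lemma~\ref{lem:theta}.c, the process $\hat\mcY_s:=\Theta_{k-j}(s,\bar\mcY^j_s)$ satisfies
\begin{align*}
d\hat\mcY_s\geq-F_K(s,X^j_s,\hat\mcY_s,\hat\mcZ_s,\alpha_s)ds+\hat\mcZ_sdW_s,\qquad\hat\mcZ:=\partial_w\Theta_{k-j}\,\bar\mcZ^j.
\end{align*}
Comparison on the event $\{j\leq\nu\}\in\mcF_{\tau_j}$ proves \eqref{eq:claim}. Taking $j=0$ gives $\tilde\mcY^0_t\geq\Theta_k(t,\bar\mcY^0_t)\geq\mcY^0_t-C_2\theta^k$.
\end{proof}

\begin{thm}\label{thm:value}
Under Assumption~\ref{ass} and \eqref{C} we have $V_-=V_+=:V$. There are $C>0$ and $\theta\in(0,1)$ such that
\begin{align*}
0\leq V(t,x)-V^k(t,x)\leq C\theta^k\qquad\text{for all }k\geq0\text{ and all }(t,x).
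\end{align*}
Moreover, $V$ is a bounded continuous viscosity solution of \eqref{eq:qvi}.
\end{thm}

\begin{proof}
Fix $k$ and $\pi$, and let $\alpha^\pi$ be as in Lemma~\ref{lem:upper}. For $u\in\mcU_t$ we apply Lemma~\ref{lem:trunc} with $\alpha=\alpha^\pi(u)$. By Lemma~\ref{lem:upper}.a we may take $\alpha'=\alpha^\pi([u]_\nu)$. Lemma~\ref{lem:upper}.c then gives
\begin{align*}
\mcJ(t,x;u,\alpha^\pi(u))\leq w^{k,\pi}(t,x)+C(k)e(x)+C_2\theta^k\qquad\text{for all }u\in\mcU_t.
\end{align*}
The right side bounds $\phi(V_-(t,x))$, and by Lemma~\ref{lem:upper}.b it also bounds $\phi(V_+(t,x))$. Letting $|\pi|\to0$ yields $w^k\leq\phi(V_\pm)\leq w^k+C_2\theta^k$.

All these values lie in $K$, where $\phi^{-1}$ is Lipschitz. This proves the first two statements. The last one follows by passing to the uniform limit in \eqref{eq:obst}.
\end{proof}

\subsection{Uniqueness of viscosity solutions}

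\begin{thm}\label{thm:unique}
Under Assumption~\ref{ass} and \eqref{C}, every bounded continuous subsolution of \eqref{eq:qvi} lies below every bounded continuous supersolution.
\end{thm}

\begin{proof}
Let $w$ and $w'$ be the corresponding subsolution and supersolution of \eqref{eq:nqvi}. Let $K\subset I$ be a compact interval that contains their ranges, and use $F_K$ in the definition of $H$. The inequality $w'\geq\mcN w'$ holds on the dense set of points that admit a test function, and hence everywhere.

We show by induction that $\Theta_j(t,w)\leq w'$ for all $j$. Letting $j\to\infty$ then proves the theorem. The case $j=0$ is Lemma~\ref{lem:theta}.a.

Assume the claim for $j$. Put $\hat w:=\Theta_{j+1}(t,w)$ and $O:=\{\hat w>w'\}$. The set $O$ is relatively open and does not meet $\{t=T\}$. At a point where $w\leq\mcN w$, Lemma~\ref{lem:theta}.b applied at a maximizing impulse gives
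\begin{align*}
w'\geq\mcN w'\geq\Theta_{j+1}(t,\mcN w)\geq\hat w.
\end{align*}
Hence $w>\mcN w$ on $O$, and so $-w_t-H[w]\leq0$ there. We apply the chain rule to test functions and use Lemma~\ref{lem:theta}.c with $z=\sigma^\top Dw$. This gives $-\hat w_t-H[\hat w]\leq0$ on $O$.

For $\lambda$ large and any $\epsilon>0$, the function $w'+\epsilon e^{-\lambda t}(1+|x|^2)$ is a supersolution of the same local equation. The set on which $\hat w$ exceeds it has compact closure contained in $O$. Since $F_K$, $a$ and $\sigma$ are Lipschitz, the usual comparison argument by doubling of variables \cite[Section 8]{CIL} shows that this set is empty. Letting $\epsilon\to0$ gives $\hat w\leq w'$.
\end{proof}

\section{Necessity of the condition\label{sec:nec}}

We now assume that \eqref{C} fails and take $f=g(y)|z|^2$. Then $F\equiv0$, and $G$ is conditional expectation.

\subsection{A repeated bet}
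By Remark~\ref{rem:C} there are $y_0<y_1$ and $\delta>0$ such that $\phi'/(\phi(y_1)-\phi)$ is strictly decreasing on $[y_0-\delta,y_0]$. Put
\begin{align*}
\gamma_*:=\phi(y_0-2\delta),\quad\gamma_-:=\phi(y_0-\delta),\quad\gamma_0:=\phi(y_0),\quad\gamma_1:=\phi(y_1),\quad p:=\frac{\gamma_1-\gamma_0}{\gamma_1-\gamma_-}.
\end{align*}
Then $\Phi_\delta(\gamma_0)=\gamma_-$ and $\Phi_\delta'(\gamma_0)=\phi'(y_0-\delta)/\phi'(y_0)>1/p$. We can therefore choose $\Lambda>0$, $q>1$ and $\bar\epsilon\in(0,\gamma_1-\gamma_0]$ such that
\begin{align}\label{eq:amp}
\vartheta:=\Lambda p^q>1\qquad\text{and}\qquad\Phi_\delta(\gamma_0+\epsilon)\geq\gamma_-+\Lambda\epsilon\quad\text{for }\epsilon\in[0,\bar\epsilon].
\end{align}
Let $\gamma(\xi):=\min\{\gamma_1,\gamma_*+(\gamma_0-\gamma_*)e^\xi\}$. Define $\xi_-<0<\xi_1$ by $\gamma(\xi_-)=\gamma_-$ and $\xi_1:=\min\{\xi:\gamma(\xi)=\gamma_1\}$.

We take $T=3$ and $n=d=2$, and set
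\begin{align*}
\kappa(t):=\sqrt2\,|\sin\pi t|\,\ett_{[1,2]}(t),\quad r(t):=\int_t^3\kappa(s)^2ds\in[0,1],\quad\rho(x_1):=(x_1-1)^+,\quad\lambda:=\rho\wedge\rho^2.
\end{align*}
Between interventions the state follows
\begin{align}\label{eq:ex}
dX^{(1)}_s=\kappa\rho(X^{(1)}_s)dW^{(1)}_s,\qquad dX^{(2)}_s=-\tfrac12\kappa^2\lambda(X^{(1)}_s)ds+\kappa\sqrt{\lambda(X^{(1)}_s)}\,dW^{(2)}_s.
\end{align}
We denote the generator by $\mcL$. The functions $\rho$, $\lambda$ and $\sqrt\lambda$ are Lipschitz. The state is frozen when $x_1\leq1$ or $t\notin(1,2)$. If $x_1>1$, then $X^{(1)}-1$ is a positive martingale. The process $\exp(X^{(2)})$ is a local martingale.

With $\chi(s):=1\wedge s^+$, the terminal reward is
\begin{align*}
\psi_0(x):=\phi^{-1}(\gamma(x_2))+\delta\chi(1-x_1),\qquad\Psi_0:=\phi\circ\psi_0.
\end{align*}
There are two impulses, both orthogonal projections:
\begin{itemize}
\item \emph{exit} ($b=0$) sets $x_1$ to $0$ and costs $\delta+(t-2)^+$;
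\item \emph{reset} ($b=1$) sets $x_2$ to $0$ and costs $\max\{\delta,y_0-\phi^{-1}(\gamma(x_2))\}+(t-2)^+$.
\end{itemize}
Directly from the definitions,
\begin{align}\label{eq:neutral}
\psi_0(\Gamma(t,x,b))-\ell(t,x,b)\leq\psi_0(x)-(t-2)^+,
\end{align}
with equality for an exit from $x_1\geq1$ and for a reset from $x_2=\xi_-$. In particular, Assumption~\ref{ass} holds.

A \emph{round} starts at a stopping time $\tau\leq2$ with $X^{(1)}_\tau>1$ and $X^{(2)}_\tau=0$. It runs without interventions until
\begin{align*}
\tau':=\inf\{s\geq\tau:X^{(2)}_s\notin(\xi_-,\xi_1)\}\wedge2.
\end{align*}
The round is \emph{lost} on the event $\mathsf L:=\{X^{(2)}_{\tau'}=\xi_-\}$. For a constant $R_0$, we define the continuous function
\begin{align*}
B(t,x_1):=\exp\Big(-\frac{R_0}{r(t)^3\rho(x_1)}\Big)\quad\text{if }t<2\text{ and }x_1>1,\qquad B(t,x_1):=0\quad\text{otherwise}.
\end{align*}

\begin{lem}\label{lem:round}
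There is an $R_0>0$ such that, for every round and every $\epsilon\in[0,\bar\epsilon]$,
\begin{align*}
\E\Big[\ett_{\mathsf L}\Phi_\delta\big(\gamma_0+\epsilon B(\tau',X^{(1)}_{\tau'})\big)+\ett_{\mathsf L^c}\gamma(X^{(2)}_{\tau'})\Big|\mcF_\tau\Big]\geq\gamma_0+\vartheta\epsilon B(\tau,X^{(1)}_\tau).
\end{align*}
\end{lem}

\begin{proof}
Let $Q:=((\gamma_1-\gamma)/(\gamma_1-\gamma_0))^q$, so that $Q(0)=1$, $Q(\xi_1)=0$ and $Q(\xi_-)=p^{-q}$. On $(\xi_-,\xi_1)$ we have $\gamma'=\gamma''=\gamma-\gamma_*$, and hence
\begin{align*}
\tfrac12(Q''-Q')=\tfrac12q(q-1)\Big(\frac{\gamma-\gamma_*}{\gamma_1-\gamma}\Big)^2Q\geq\mu Q,\qquad\mu:=\tfrac12q(q-1)\Big(\frac{\gamma_--\gamma_*}{\gamma_1-\gamma_-}\Big)^2.
\end{align*}
Take $R_0:=8\vee(64/\mu)$ and write $\zeta:=R_0/(r^3\rho)$. Since $r\leq1$,
\begin{align*}
(\partial_t+\mcL)(BQ)\geq\kappa^2BQ\Big(\tfrac12\zeta^2-\zeta-\frac{3\zeta}r+\mu\lambda\Big)\geq\kappa^2BQ\Big(\tfrac12\zeta^2-\frac{4\zeta}r+\mu\lambda\Big).
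\end{align*}
If $\zeta\geq8/r$, the last bracket is non-negative. Otherwise $\rho>R_0/(8r^2)\geq1$, so that $\mu\lambda=\mu\rho\geq8/r^2$, while $\frac12\zeta^2-4\zeta/r\geq-8/r^2$. The bracket is again non-negative.

Thus $B(s,X^{(1)}_s)Q(X^{(2)}_s)$ is a bounded submartingale on $[\tau,\tau']$. At $\tau'$ it vanishes outside $\mathsf L$. Therefore
\begin{align*}
\E[\ett_{\mathsf L}B(\tau',X^{(1)}_{\tau'})|\mcF_\tau]\geq p^qB(\tau,X^{(1)}_\tau).
\end{align*}
The process $\gamma(X^{(2)})$ is a bounded martingale on $[\tau,\tau']$ that starts at $\gamma_0$ and ends at $\gamma_-$ on $\mathsf L$. The lemma now follows from \eqref{eq:amp}.
\end{proof}

\subsection{Failure of the value, of truncation and of continuity}
We add two coordinates $x_3,x_4$, which do not affect \eqref{eq:ex} or the costs, and use the terminal reward
\begin{align*}
\psi(x):=\psi_0(x_1,x_2)+\chi(x_4).
\end{align*}
We take $A=\{-1,1\}$ and consider two games.
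\begin{itemize}
\item \emph{Game I.} Here $dX^{(3)}_s=0$ and $dX^{(4)}_s=|\alpha_s-X^{(3)}_s|ds$, and $U=\{0,1,-1\}$. The new impulse $b=-1$ is a reset, at the same cost, that also changes the sign of $x_3$.
\item \emph{Game II.} Here $dX^{(3)}_s=\alpha_sds$ and $dX^{(4)}_s=|X^{(3)}_s|ds$, and $U=\{0,1\}$.
\end{itemize}
Both games satisfy Assumption~\ref{ass}, all impulse maps are linear with norm one, and $X^{(4)}$ is non-decreasing. Put $c_0:=\bar\epsilon B(1,2)=\bar\epsilon e^{-R_0}$.

\begin{lem}\label{lem:bonus}
The following hold in both games.
\begin{enumerate}[a)]
\item Let $\eta\geq0$, $x_1>1$ and $u\in\mcU^k_t$. If $X^{(4)}_T\leq\eta$ a.s., then $\mcJ(t,x;u,\alpha)\leq\gamma(x_2)+C(k)\eta$.
\item For each $\eta\in(0,1]$ there is a feedback rule on $[1,2]$ that depends only on $X^{(2)}$, uses a bounded number of impulses from $\{0,1\}$, and has the following property. On any event in $\mcF_1$ on which $(X^{(1)}_1,X^{(2)}_1)=(2,0)$ and $X^{(4)}_1\geq\eta$, its normalized payoff at time $1$ is at least $\gamma_0+c_0$, for every $\alpha$.
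\end{enumerate}
\end{lem}

\begin{proof}
a) Between interventions $\Psi_0(X)$ is a bounded supermartingale. Indeed, it is constant when $x_1\leq1$, and otherwise it is the minimum of a constant and a local martingale. By \eqref{eq:neutral} we have $\mcN\Psi_0\leq\Psi_0$. Hence the recursion \eqref{eq:rec} with $\Psi_0$ in place of $\Psi$ yields at most $\Psi_0(x)=\gamma(x_2)$.

Restoring $\Psi$ increases the terminal value by at most $C\eta$. The recursion applies at most $k$ maps $\Phi_l$, which are uniformly Lipschitz on the relevant compact interval. This proves a).

b) We define rules inductively, each to be used from the starting state of a round. Rule $0$ exits at once. Rule $j+1$ plays one round. If the round is lost it resets and follows rule $j$, and otherwise it exits. No intervention is made after an exit, so rule $j$ uses at most $j+1$ impulses.

An exit costs $\delta$ and freezes the first two coordinates, so the normalized payoff just before it is at least $\phi(\phi^{-1}(\gamma(X^{(2)}))+\eta)$. Put
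\begin{align*}
\epsilon_0:=\bar\epsilon\wedge(\phi(y_0+\eta)-\gamma_0)>0,\qquad\epsilon_{j+1}:=\bar\epsilon\wedge\vartheta\epsilon_j.
\end{align*}
Then rule $j$, started at $\tau$, has normalized payoff at least $\gamma_0+\epsilon_jB(\tau,X^{(1)}_\tau)$. For $j=0$ this holds because $B\leq1$, and Lemma~\ref{lem:round} is the induction step. Since $\vartheta>1$, we have $\epsilon_j=\bar\epsilon$ for large $j$.
\end{proof}

Note that the gain $c_0$ in b) does not depend on $\eta$.

\begin{thm}\label{thm:games}
Assume that \eqref{C} fails.
\begin{enumerate}[a)]
\item In Game I, $V_-(0,x)<V_+(0,x)$ at $x=(2,\xi_-,1,0)$.
\item In Game II, $\sup_kV^k(0,x)<V_-(0,x)\wedge V_+(0,x)$ at $x=(2,0,0,0)$.
\item In Game I with the control sets reduced to $A=\{1\}$ and $U=\{0,1\}$, the function $V_-(0,\cdot)=V_+(0,\cdot)$ is discontinuous at $(2,0,1,0)$.
\end{enumerate}
\end{thm}

\begin{proof}
a) The process $X^{(3)}$ is determined by the past of $u$, so $\alpha^S(u):=X^{(3)}$ is a strategy. It keeps $X^{(4)}\equiv0$, and Lemma~\ref{lem:bonus}.a gives $\phi(V_-(0,x))\leq\gamma_-$.

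For the upper value let $\tau:=\inf\{s:|W^{(1)}_s|\geq1-s\}$. Then $0<\tau<1$ a.s., and $\Prob(\tau=s)=0$ for every $s$. For $\alpha\in\mcA_0$ put
\begin{align*}
E_\alpha:=\Big\{\int_\tau^{\tau+h}|\alpha_s-1|ds=0\text{ for some }h\in(0,1)\Big\}.
\end{align*}
This event belongs to $\mcF_\tau$ because the filtration is right-continuous.

The strategy $u^S$ first resets at time $\tau$, using $b=-1$ on $E_\alpha$ and $b=1$ otherwise. In both cases $X^{(4)}_1>0$. Let $\eta$ be the largest number of the form $2^{-i}$, $i\geq0$, for which $E:=\{X^{(4)}_1\geq\eta\}$ has probability at least $1/2$. From time $1$ the strategy follows the rule of Lemma~\ref{lem:bonus}.b on $E$, and it exits at once on $E^c$. Thus $u^S(\alpha)\in\mcU_0$.

To check non-anticipativity, suppose that $\alpha=\tilde\alpha$ a.e.\ on $[0,s]\times\Omega$. Then $E_\alpha$ and $E_{\tilde\alpha}$ agree a.s.\ on $\{\tau<s\}$, and hence a.s.\ on $\{\tau\leq s\}$. This settles the case $s<1$. For $s\geq1$, note that all of $u^S(\alpha)$ is determined by the restriction of $\alpha$ to $[0,1]$. So $u^S\in\mcU^S_0$.

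Just after the first reset, the normalized payoff is at least $\gamma_0+c_0\Prob(E|\mcF_\tau)$. That reset costs $\delta$, so \eqref{eq:amp} gives $\mcJ(0,x;u^S(\alpha),\alpha)\geq\gamma_-+\Lambda c_0/2$ for every $\alpha$.

b) A deterministic control that changes sign every $h$ time units gives $X^{(4)}_T\leq3h$. Applying Lemma~\ref{lem:bonus}.a and letting $h\to0$, we get $\phi(V^k(0,x))\leq\gamma_0$ for every $k$.

On the other hand, every $\alpha$ gives $X^{(4)}_1>0$ a.s., because $|\alpha|=1$. The impulse player can wait until time $1$, choose $\eta$ and $E$ as in a), and continue as in a). This shows that $\phi(V_+(0,x))\geq\gamma_0+c_0/2$.

A strategy $\alpha^S$ responds to any control without interventions before time $1$ as it does to $\emptyset$, a.e.\ on $[0,1]\times\Omega$. Choosing $\eta$ and $E$ according to $\alpha^S(\emptyset)$ therefore gives the same bound for $V_-$.

c) Both values equal $\sup_uJ$. From $x=(2,0,1,\eta)$ we have $X^{(4)}\equiv\eta$. By Lemma~\ref{lem:bonus}, the normalized value is at most $\gamma_0$ for $\eta=0$ and at least $\gamma_0+c_0$ for $\eta\in(0,1]$.
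\end{proof}

\begin{rem}
The strategy in a) reacts to the behaviour of $\alpha$ immediately after a stopping time with a diffuse law. Definition~\ref{def:strat}, which is the definition used in~\cite{P}, permits this, and by Theorem~\ref{thm:value} it brings no advantage under \eqref{C}. We do not claim a) for more restrictive notions of strategy. Parts b) and c), and Theorem~\ref{thm:two} below, do not use such reactions.
\end{rem}

\subsection{Two solutions of the HJBI-QVI}
We return to the two-dimensional model with reward $\psi_0$, in which there is no opponent.

\begin{thm}\label{thm:two}
Assume that \eqref{C} fails. For the two-dimensional model on the time interval $[3/2,3]$, equation \eqref{eq:qvi} has two distinct bounded continuous viscosity solutions.
\end{thm}

\begin{proof}
We solve \eqref{eq:nqvi} for $t\in(1,3]$ and restrict to $[3/2,3]$ at the end. Let $\Sigma:=(1,2)\times(1,\infty)$. We say that $(t,x)$ lies over $\Sigma$ if $(t,x_1)\in\Sigma$. At all other points the coefficients of $\mcL$ vanish, and neither impulses nor the passage of time lead from there to a point over $\Sigma$.

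\smallskip\noindent\emph{Step 1: The first solution.} By \eqref{eq:neutral}, $\Psi_0\geq\mcN\Psi_0$, with equality over $\overline\Sigma$. Over $\Sigma$, the function $\Psi_0$ is the minimum of two classical solutions of $w_t+\mcL w=0$. Elsewhere $\mcL=0$, and $\Psi_0$ does not depend on $t$. Hence $\Psi_0$ solves \eqref{eq:nqvi}.

\smallskip\noindent\emph{Step 2: Reduction to a fixed point.} Let $\mcD$ be the set of continuous functions $D(t,x_1)$ with $\gamma_0\leq D\leq\gamma_1$ on $\Sigma$ and $D=\Psi_0(x_1,0)$ outside $\Sigma$. For $D\in\mcD$ put
\begin{align*}
h_D(t,x):=\Psi_0(x)\vee\Phi_{\ell(t,x,1)}(D(t,x_1)),\qquad w_D(t,x):=\sup_{t\leq\tau\leq3}\E[h_D(\tau,X^{t,x}_\tau)],
\end{align*}
where $X^{t,x}$ solves \eqref{eq:ex} and $\tau$ runs over stopping times.

The reward $h_D$ is bounded and continuous. By \cite[Sections 2 and 8]{EKPPQ}, $w_D$ is continuous, it is a viscosity solution of $\min\{w-h_D,-w_t-\mcL w\}=0$, and the first time at which $w_D=h_D$ is optimal. Over $\Sigma$ we have $\Psi_0\leq w_D\leq\gamma_1$. Elsewhere $w_D=h_D=\Psi_0$, by \eqref{eq:neutral}. Thus
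\begin{align*}
\mcT D(t,x_1):=w_D(t,x_1,0)
\end{align*}
defines a monotone map of $\mcD$ into itself.

Suppose that $\mcT D=D$. Then $\mcN w_D=h_D$ over $\overline\Sigma$. On the open complement we have $w_D=\Psi_0$ and $\mcN w_D=\mcN\Psi_0$. By Step 1, $w_D$ then solves \eqref{eq:nqvi}.

Let $D_0:=\Psi_0(x_1,0)+\bar\epsilon B\in\mcD$. Stopping at the end of one round and using Lemma~\ref{lem:round} gives $\mcT D_0\geq D_0$. Hence $D_j:=\mcT^jD_0$ increases to a limit $D_\infty$.

\smallskip\noindent\emph{Step 3: The limit is continuous.} The rewards $h_D$ are Lipschitz in $x_2$, with a constant $L_0$ that does not depend on $D\in\mcD$. The same holds for $w_D$, because \eqref{eq:ex} commutes with translations of $x_2$. Choose $\xi_0\in(0,\xi_1)$ with $L_0\xi_0<\min_{w\in[\gamma_0,\gamma_1]}(w-\Phi_\delta(w))$. For $x_1>1$ and $|x_2|\leq\xi_0$ we get
\begin{align}\label{eq:strip}
w_{D_j}(t,x)\geq D_{j+1}(t,x_1)-L_0\xi_0>\Phi_{\ell(t,x,1)}(D_j(t,x_1)).
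\end{align}

In $O:=\Sigma\times(-\xi_0,\xi_0)$, therefore, $w_{D_j}=h_{D_j}$ can hold only at points where $w_{D_j}=\Psi_0$. A test function that touches $w_{D_j}$ from above at such a point also touches $\Psi_0$ from above, and $\Psi_0$ is a classical solution of $w_t+\mcL w=0$ in $O$. Consequently $w_{D_j}$ is a viscosity solution of this linear equation in all of $O$.

The equation is locally uniformly parabolic in $O$, and the $w_{D_j}$ are uniformly bounded. By the interior H\"older estimate of Krylov and Safonov (see~\cite{Wang} for viscosity solutions), they are locally equicontinuous in $O$. Hence $D_\infty$ is continuous on $\Sigma$.

It remains to consider boundary points of $\Sigma$ with $t=2$ or $x_1=1$. Start from $(t,x_1,0)$ over $\Sigma$, and let $\tau$ be the optimal stopping time for $w_{D_j}$. By \eqref{eq:strip}, the reward at $\tau$ equals $\gamma(X^{(2)}_\tau)$ on $\{|X^{(2)}_\tau|\leq\xi_0\}$. Since $\gamma(X^{(2)})$ is a supermartingale,
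\begin{align*}
\gamma_0\leq D_{j+1}(t,x_1)\leq\gamma_0+(\gamma_1-\gamma_*)\,\Prob\Big(\sup_{s\in[t,3]}|X^{(2)}_s|>\xi_0\Big).
\end{align*}
We have $\E\int_t^3\kappa^2\lambda(X^{(1)}_s)ds\leq r(t)\rho(x_1)$. By Doob's inequality the probability is therefore at most $\xi_0^{-1}(\frac12r\rho+2\sqrt{r\rho})$. This bound does not depend on $j$ and tends to zero at the boundary points in question. Thus $D_\infty\in\mcD$.

\smallskip\noindent\emph{Step 4: Conclusion.} By monotone convergence $w_{D_j}\uparrow w_{D_\infty}$, so $\mcT D_\infty=D_\infty$. By Step 2, $w_{D_\infty}$ solves \eqref{eq:nqvi}, and it takes values in a compact subset of $I$. For $(t,x_1)\in\Sigma$ we have $w_{D_\infty}(t,x_1,0)\geq\gamma_0+\bar\epsilon B(t,x_1)>\Psi_0(x_1,0)$.
\end{proof}

\begin{rem}\label{rem:bsde}
Start the two-dimensional model from $(2,0)$ at time $1$. Reset after every lost round, and exit after the first round that is not lost. Since $\gamma(X^{(2)})$ is a martingale during a round, each round is lost with conditional probability at most $p$. So $N$ has a geometric tail, and the total cost is square integrable.

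For this control $\Psi_0(X)$ solves the infinite recursion \eqref{eq:rec}. Now start the recursion from the value $\gamma_0+\bar\epsilon B$ just after the $j$th reset. By Lemma~\ref{lem:round} the resulting solutions increase with $j$, and up to the exit they are bounded by $\gamma_1$. Their limit solves \eqref{eq:rec} and has initial value at least $\gamma_0+c_0$. Hence \eqref{eq:bsde} has two bounded solutions.
\end{rem}

\begin{rem}\label{rem:ycost}
Let $g$ be smooth, compactly supported and somewhere negative, so that $I=\R$. In the variable $w=\phi(y)$ our examples have driver zero, and the cost of an intervention is $w-\Phi_{\ell(t,x,b)}(w)$, where $w$ is the continuation payoff. This cost is at least $\delta e^{-2\|g\|_{L^1}}$, and its Lipschitz constant in $w$ is at most $e^{2\|g\|_{L^1}}-1$. Thus Theorems~\ref{thm:games} and~\ref{thm:two} also give counterexamples for linear expectations, with costs that depend on the continuation payoff with an arbitrarily small Lipschitz constant.
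\end{rem}

Combining Theorems~\ref{thm:value}, \ref{thm:unique}, \ref{thm:games} and~\ref{thm:two}, the last after a shift of the time origin, we obtain the characterization.

\begin{cor}
For a continuous function $g$, condition \eqref{C} is equivalent to each of the following statements, understood to hold for all data satisfying Assumption~\ref{ass}:
\begin{enumerate}[a)]
\item the game has a value, that is, $V_-\equiv V_+$;
\item $V^k\to V_-$ pointwise as $k\to\infty$;
\item $V_-$ is continuous;
\item \eqref{eq:qvi} has at most one bounded continuous viscosity solution.
\end{enumerate}
\end{cor}

\begin{thebibliography}{99}

\bibitem{Az} P.~Azimzadeh. A zero-sum stochastic differential game with impulses, precommitment, and unrestricted cost functions. \emph{Appl. Math. Optim.}, 79:483--514, 2019.

\bibitem{BEO} K.~Bahlali, M.~Eddahbi, and Y.~Ouknine. Quadratic BSDEs with $L^2$-terminal data: existence results, Krylov's estimate and It\^o-Krylov's formula. arXiv:1402.6596, 2014.

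\bibitem{BS} G.~Barles and P.~E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Anal.}, 4:271--283, 1991.

\bibitem{BCP} E.~Bayraktar, A.~Cosso, and H.~Pham. Robust feedback switching control: dynamic programming and viscosity solutions. \emph{SIAM J. Control Optim.}, 54(5):2594--2628, 2016.

\bibitem{BL} R.~Buckdahn and J.~Li. Stochastic differential games and viscosity solutions of Hamilton-Jacobi-Bellman-Isaacs equations. \emph{SIAM J. Control Optim.}, 47(1):444--475, 2008.

\bibitem{Cosso} A.~Cosso. Stochastic differential games involving impulse controls and double-obstacle quasi-variational inequalities. \emph{SIAM J. Control Optim.}, 51(3):2102--2131, 2013.

\bibitem{CIL} M.~G. Crandall, H.~Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.}, 27(1):1--67, 1992.

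\bibitem{DE} D.~Duffie and L.~G. Epstein. Stochastic differential utility. \emph{Econometrica}, 60:353--394, 1992.

\bibitem{EKPPQ} N.~El~Karoui, C.~Kapoudjian, E.~Pardoux, S.~Peng, and M.~C. Quenez. Reflected solutions of backward SDE's, and related obstacle problems for PDE's. \emph{Ann. Probab.}, 25(2):702--737, 1997.

\bibitem{EPQ} N.~El~Karoui, S.~Peng, and M.~C. Quenez. Backward stochastic differential equations in finance. \emph{Math. Finance}, 7(1):1--71, 1997.

\bibitem{EK} R.~J. Elliott and N.~J. Kalton. \emph{The existence of value in differential games}. Mem. Amer. Math. Soc. 126, 1972.

\bibitem{FS} W.~H. Fleming and P.~E. Souganidis. On the existence of value functions of two-player, zero-sum stochastic differential games. \emph{Indiana Univ. Math. J.}, 38:293--314, 1989.

\bibitem{HZ} S.~Hamad\`ene and J.~Zhang. Switching problem and related system of reflected backward SDEs. \emph{Stochastic Process. Appl.}, 120(4):403--426, 2010.

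\bibitem{HJ} B.~Hanouzet and J.-L. Joly. Convergence uniforme des it\'er\'es d\'efinissant la solution d'une in\'equation quasi variationnelle abstraite. \emph{C. R. Acad. Sci. Paris S\'er. A}, 286:735--738, 1978.

\bibitem{HK} I.~Hdhiri and M.~Karouf. Risk sensitive impulse control of non-Markovian processes. \emph{Math. Methods Oper. Res.}, 74:1--20, 2011.

\bibitem{IM} K.~It\^o and H.~P. McKean. \emph{Diffusion Processes and their Sample Paths}. Springer, Berlin, 1965.

\bibitem{KMPZ} I.~Kharroubi, J.~Ma, H.~Pham, and J.~Zhang. Backward SDEs with constrained jumps and quasi-variational inequalities. \emph{Ann. Probab.}, 38(2):794--840, 2010.

\bibitem{Kob} M.~Kobylanski. Backward stochastic differential equations and partial differential equations with quadratic growth. \emph{Ann. Probab.}, 28(2):558--602, 2000.

\bibitem{P} M.~Perninge. Zero-sum stochastic differential games of impulse versus continuous control by FBSDEs. arXiv:2112.09350, 2021.

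\bibitem{P2} M.~Perninge. Probabilistic representation of viscosity solutions to quasi-variational inequalities with non-local drivers. arXiv:2210.02417, 2022.

\bibitem{P3} M.~Perninge. Probabilistic representation for viscosity solutions to double-obstacle quasi-variational inequalities. arXiv:2409.04207, 2024.

\bibitem{Wang} L.~Wang. On the regularity theory of fully nonlinear parabolic equations: I. \emph{Comm. Pure Appl. Math.}, 45:27--76, 1992.

\bibitem{LZ} L.~Zhang. A BSDE approach to stochastic differential games involving impulse controls and HJBI equation. arXiv:1903.07986, 2019.

\end{thebibliography}
\end{document}
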